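\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\E}{\mathsf E}
\newcommand{\ee}{\mathrm e}
\newcommand{\rr}{\mathrm r}
\newcommand{\cc}{\mathrm c}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\BoA}{\mathsf{BoA}}
\newcommand{\BRD}{\mathsf{BRD}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\toP}{\xrightarrow[K\to\infty]{\Prob}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Uniformly Random Ordinal Potential Games]{Basins of Attraction in Uniformly Random\\ Two-Player Ordinal Potential Games}
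\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a game drawn uniformly from the class of two-player ordinal potential games with strict preferences and $K$ actions per player. This is not the same as drawing the potential uniformly.

We rank the pure Nash equilibria by the number of profiles from which an improvement path reaches them, and we find the limit, as $K\to\infty$, of the joint empirical distribution of their ranks and best-response basins. Equilibria of rank about $\varepsilon K$, with $\varepsilon<1/4$, attract on average about $8K/(2-\sqrt{1-4\varepsilon})^3$ profiles. The generating function of the number of actions that they attract is given by Kepler's equation. We also show that, up to equivalence, the class contains $(4K/\ee)^{K^2}\exp\{-(2^{-2/3}|a_1|+o(1))K^{4/3}\}$ games, where $a_1$ is the first zero of the Airy function.
\end{abstract}

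\maketitle

\section{Introduction}

In an ordinal potential game every sequence of unilateral improvements ends at a pure Nash equilibrium. A large game of this kind has many equilibria, so one would like to know which of them the best response dynamic (BRD) selects in a typical member of the class. \citet{CMQS} raised this question for two players with $K$ actions each, and asked for the joint distribution of the basins of attraction in a uniformly chosen game. They modelled such a game by a uniformly random potential. In that model there are about $K/2$ equilibria, and they proved that the one of rank $\varepsilon K$ has a basin of expected size about $K\exp\{\sqrt{1-2\varepsilon}\}$.

A uniform potential, however, does not give a uniform game. A game usually has many potentials, and it is drawn with probability proportional to their number. Under the uniform law on games, no independent random variables can be revealed one at a time, and even the normalizing constant has to be found. This paper answers the question for that law.

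\subsection{Our contribution}

Our main result, Theorem~\ref{th:basins}, gives the limit of the joint empirical distribution of the ranks and the basins of the equilibria. Since no potential comes with the game, we rank an equilibrium by the worst position that any potential gives it. The limit is explicit and differs from that of the random potential model. Ranks run only up to about $K/4$. The best equilibria attract on average eight times as many profiles as the worst ones, instead of $\ee$ times as many. The limit law of the duration of the BRD has an exponential tail, instead of a factorial one.

Our second result, Theorem~\ref{th:count}, counts the games. It identifies a correction of order $K^{4/3}$ in the exponent, together with its constant.

Both proofs encode a game by a labelled forest. The BRD depends essentially on the first $O(K)$ of the $K^2$ edges of this forest, and a counting argument with an error of order $K^{4/3}$ cannot see so few edges. Two exact facts close the gap. The subtrees of the first root are exchangeable, so the beginning of the forest is a sample from its bulk. A switching inequality then shows that this sample is large enough. The same inequality turns out to be asymptotically tight, and this identifies the ranking.

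We treat only two players with equally many actions. Our results on basins concern empirical distributions, and not the equilibrium of one prescribed rank.

\subsection{Related literature}

Ordinal potential games are due to \citet{MS}, and \citet{VN} characterized them by the absence of weak improvement cycles. Games with a random potential were studied by \citet{DG}, \citet{MQS}, \citet{CMQS}, \citet{AMP} and \citet{KLZ}. The third of these papers is the closest to ours. \citet{JSST23,JSST26} count ordinal games with various connectivity properties.

The games that we count are the acyclic orientations of the $K\times K$ rook's graph. Their number is an evaluation of its chromatic polynomial \citep{Sta}. The classical bounds in terms of degrees \citep[see][]{KS} place it between $(2K/\ee)^{K^2}$ and $(2K)^{K^2}$, up to factors $\ee^{o(K^2)}$.

Our encoding is a form of the known correspondence between heaps of dimers and tree-like walks \citep{CF,God,Vie}. Random heaps in which pieces may be repeated freely were studied by \citet{AM}. In our setting their growth rate is the largest zero of a Laguerre polynomial, which suggests both the factor $4$ and the Airy constant. The difficulty here is that each piece must be used exactly once. We also borrow the description of a traversal by lists of exits \citep{AB}, the entropy argument of \citet{AHL}, and the four-cycle test of \citet{CGW}. The Airy scaling for walks penalized by their area is classical \citep[see, e.g.,][]{FS}.

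\section{The game}

Write $[K]=\{1,\dots,K\}$. One player chooses one of $K$ rows and the other chooses one of $K$ columns. Rows and columns are called \emph{lines}. We regard a profile as an edge of the complete bipartite graph on the $2K$ lines.

A strict ordinal game specifies a strict order on the profiles of each line, namely the preference of the player who can move within that line. Games that agree on these orders are identified. The game is \emph{strictly ordinal potential} (SOP) if some bijection $\Psi\colon[K]^2\to[K^2]$, called a \emph{potential}, increases from better to worse profiles along every line. We define SOP games on a subset of the profiles in the same way. From now on, ``game'' means SOP game.

Write $e\le f$, and say that $e$ is \emph{below} $f$, if a possibly empty sequence of unilateral improvements leads from $f$ to $e$. This is a partial order. Its linear extensions are the potentials, and its minimal elements are the pure Nash equilibria. A \emph{down-set} is a set that contains everything below its members. The \emph{upper potential} of a profile is
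\[
\overline\Psi(e):=\max_{\Psi}\Psi(e)=1+|\{f: e\not\le f\}|,
\]
where the maximum is over all potentials of the game. We list the equilibria as $\eta_1,\dots,\eta_{W_K}$ by increasing $\overline\Psi$, breaking ties arbitrarily, and we put $\Lambda(\eta_j)=j$. So $\eta_1$ is the equilibrium that can be reached from the most profiles.

\section{Random strictly ordinal potential games}

Let $N_K$ be the number of games and let $\Prob$ be the uniform law on them. Equivalently, give both players i.i.d.\ payoffs with a continuous distribution, and condition on the existence of an ordinal potential. Already for $K=2$ this differs from drawing a potential. There are $14$ games, and two equilibria occur with probability $1/7$, against $1/3$ for a uniform potential.

Let $a_1=-2.338\ldots$ be the largest zero of the Airy function, and put $\kappa:=2^{-2/3}|a_1|\approx1.473$.

\begin{theorem}\label{th:count}
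As $K\to\infty$,
\[
\log N_K=K^2\log\frac{4K}{\ee}-(\kappa+o(1))K^{4/3}.
\]
\end{theorem}

There are $(K!)^{2K}$ strict ordinal games. Hence i.i.d.\ continuous payoffs admit an ordinal potential with probability $(4\ee/K)^{K^2}\exp\{-(\kappa+o(1))K^{4/3}\}$.

We write w.h.p.\ for ``with probability tending to one'', and $\Omega(g)$ for a quantity that is at least a positive constant times $g$. Integer parts are omitted where they do not matter.

\section{Best response dynamic}

Starting from a profile $\BRD(0)$, the players take turns at best responding, and the row player moves first. This gives a sequence $\BRD(t)$ that stops at an equilibrium $\BRD(\infty)$. The \emph{basin of attraction} $\BoA(\eta)$ is the set of starting profiles that lead to $\eta$.

Draw an arrow from each line to the opponent's best response to it. Each component of the resulting graph contains exactly one cycle, formed by the two lines of an equilibrium $\eta$. Let $B(\eta)=(B_\rr(\eta),B_\cc(\eta))$ be the numbers of rows and columns in this component. Then $|\BoA(\eta)|=KB_\cc(\eta)$. If the column player moved first, the basin would have size $KB_\rr(\eta)$.

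For $z_\rr,z_\cc\in[0,1]$, consider the following system in the variable $u\in[0,1]$. Here $(a,b)$ is either $(\rr,\cc)$ or $(\cc,\rr)$:
\begin{equation}\label{eq:system}
X_a=Y_a\,\frac{2-u+uX_b}{2+u-uY_b},\qquad u\frac{dY_a}{du}=X_a-Y_a,\qquad Y_a(0)=z_a.
\end{equation}

\begin{theorem}\label{th:basins}
The system \eqref{eq:system} has a unique solution with values in $[0,1]$. For $\varepsilon\in[0,1/4]$ and $u=\sqrt{1-4\varepsilon}$, the function $(X_\rr Y_\cc+X_\cc Y_\rr)/2$ of $(z_\rr,z_\cc)$ is the generating function of a probability law $\mu_\varepsilon$ on $\mathbb N^2$. For every bounded continuous $f\colon[0,1]\times\mathbb N^2\to\mathbb R$,
\[
\frac1K\sum_{j=1}^{W_K}f\Big(\frac jK,B(\eta_j)\Big)\toP\int_0^{1/4}\!\!\int f(\varepsilon,\cdot)\,d\mu_\varepsilon\,d\varepsilon .
\]
Under $\mu_\varepsilon$, the generating function of $B_\rr+B_\cc$ at $z=\cos^2(\vartheta_0/2)$, for $\vartheta_0\in[0,\pi]$, is
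\begin{equation}\label{eq:kepler}
\frac{(2-u)\cos^4(\vartheta/2)}{2-u\cos\vartheta},\qquad\text{where}\quad \vartheta-\frac u2\sin\vartheta=\vartheta_0 .
\end{equation}
\end{theorem}

The equation for $\vartheta$ is Kepler's equation with eccentricity $u/2$. Taking $f=1$ gives $W_K/K\to1/4$ in probability. Since the limit is deterministic, the theorem also gives joint distributions. If a fixed number of equilibria are sampled uniformly from the same game, their pairs $(\Lambda/K,B)$ are asymptotically independent, each with law $4\,d\varepsilon\,\mu_\varepsilon$.

\begin{corollary}\label{co:rank}
The mean of $B_\cc$ under $\mu_\varepsilon$ is $\varphi(\varepsilon):=8/(2-\sqrt{1-4\varepsilon})^3$. For $\varepsilon\in(0,1/4)$,
\[
\frac1{K^2}\sum_{j\le\varepsilon K}|\BoA(\eta_j)|\toP\Phi(\varepsilon):=1-\Big(\frac{\sqrt{1-4\varepsilon}}{2-\sqrt{1-4\varepsilon}}\Big)^2 .
\]
If $\BRD(0)$ is uniform, then $\E[\Lambda(\BRD(\infty))]/K\to17/4-6\log2\approx0.091$. Moreover, for each $j\ge1$, the first time $t\ge1$ at which $\BRD(t)$ is an equilibrium equals $j$ with probability tending to $j2^{-j-1}$.
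\end{corollary}

The last result shows that a typical equilibrium can be reached by improvements from all but $O(K)$ of the $K^2$ profiles.

\begin{theorem}\label{th:potential}
For $\varepsilon\in(0,1/4)$,
\[
\frac{\overline\Psi(\eta_{\lfloor\varepsilon K\rfloor})}{K}\toP1+\log\frac1{1-4\varepsilon}.
\]
\end{theorem}

\section{The depth-first construction}

A \emph{labelled tree} is a rooted plane tree whose nodes are labelled by lines, so that each edge joins a row and a column. Each edge thus \emph{carries} a profile. The tree is \emph{proper} if no profile is carried twice and no node has the label of one of its ancestors.

Traverse the tree depth first, from left to right. A node is \emph{opened} when it is first reached. It is \emph{closed}, together with the edge to its parent, when it is left for the last time. For a proper tree, the order of closing is a potential on the profiles carried, and so it defines a game.

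Number the lines $1,\dots,2K$, with rows odd and columns even. A \emph{code} for a set $S$ of profiles is a sequence $(\tau_1,\dots,\tau_{2K})$ of proper trees that together carry each profile of $S$ once, such that $\tau_x$ has root label $x$ and no smaller label. Traversing the trees in turn defines a game on $S$.

\begin{lemma}\label{le:code}
\textup{(a)} Proper trees with root label $x$ that carry $S$ correspond bijectively to games on $S$ in which every profile is below some profile on $x$.

\textup{(b)} Codes for $S$ correspond bijectively to games on $S$.
\end{lemma}

\begin{proof}
(a) Each edge of a tree is below its parent edge, so the game has the stated property. Conversely, take such a game on $S\ne\emptyset$, and let $e=xy$ be the worst profile on $x$. Every profile is below $e$. Let $S_1$ be the down-set generated by the other profiles on $x$, and let $S_2=S\setminus(S_1\cup\{e\})$. The game is obtained by listing $S_1$, then $S_2$, then $e$.

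The set $S_2$ has no profile on $x$. An improvement path from $e$ to a member of $S_2$ cannot meet $S_1$, so its first move is to a member of $S_2$ on $y$. By induction, $S_1$ and $S_2$ are given by unique proper trees with root labels $x$ and $y$. Attaching the second as the last subtree of the root of the first gives a proper tree for the game. In any proper tree for the game, splitting off the last subtree of the root produces the same sets $S_1$ and $S_2$. This proves uniqueness.

(b) The tree $\tau_1$ must carry exactly the down-set generated by line $1$. Apply (a), remove this down-set, and continue with line $2$.
\end{proof}

The \emph{word} of a code records its traversal. We write $\up a$ when a non-root node with action $a\in[K]$ is opened, and $\dn$ when any node is closed. For $S=[K]^2$ the word has $n_*:=2K^2+2K$ letters. After $i<n_*$ letters, the current label is a row exactly when $i$ is even. The \emph{shape} is the word with the actions erased.

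\begin{example}
Let $K=2$ and $\Psi=\left(\begin{smallmatrix}2&4\\1&3\end{smallmatrix}\right)$. The root of $\tau_1$ is row $1$. Its children are columns $1$ and $2$, and each of them has one child, labelled by row $2$. The other three trees have no edges. The word is $\up1\,\up2\,\dn\,\dn\,\up2\,\up2\,\dn\,\dn\,\dn\,\dn\,\dn\,\dn$.
\end{example}

\begin{remark}\label{re:read}
Say that a node \emph{points} to its first child if it has one, and to its parent otherwise. Call a node \emph{fresh} if it is the first one with its label. Two nodes with the same label are never open together. Hence the best response to a line is the label of the node to which its fresh node points. An equilibrium corresponds to a fresh node whose first child is a fresh leaf.
\end{remark}

\begin{remark}\label{re:exch}
The root of $\tau_1$ has $K$ children. Permuting their subtrees maps codes to codes, so under $\Prob$ these subtrees are exchangeable. The first $j$ of them, with their edges to the root, carry the down-set generated by the $j$-th best profile of row $1$.
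\end{remark}

For a column $c$, let $b_c$ be its best profile, and put $H_c:=\{f:b_c\not\le f\}$. This is the largest down-set that avoids $c$. Let $Z(r,c)$ be the number of profiles of row $r$ in $H_c$. Call a profile \emph{terminal} if it is carried by an edge that leads to a leaf.

\begin{lemma}\label{le:switch}
For every profile $e=(r,c)$,
\[
\E\big[(1+Z(r,c))\mathbf 1\{e\text{ is terminal},\ e\ne b_c\}\big]\le2 .
\]
\end{lemma}

\begin{proof}
Deleting the leaf gives the code of the restriction $\omega$ of the game to $[K]^2\setminus\{e\}$. A node with $j$ children has $j+1$ places for a new leaf. So the nodes labelled $r$ offer at most $K$ places, and so do the nodes labelled $c$. Each $\omega$ therefore arises at most $2K$ times. Since $e\ne b_c$, the value $Z_\omega$ of $Z(r,c)$ in $\omega$ is at least its value in the original game.

Given $\omega$ and $0\le i\le Z_\omega$, list first the down-set generated by the best $i$ profiles of $r$, then $e$, then the rest. These games are all distinct, and each has $b_c=e$. By symmetry there are $N_K/K$ games with $b_c=e$. Thus $\sum_\omega(1+Z_\omega)\le N_K/K$, and the claim follows.
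\end{proof}

\section{Asymptotic analysis of the depth-first construction}

\subsection{Walks penalized by their area}

Fix $M\ge1$ and put $h=\lfloor MK^{1/3}\rfloor$. We write $\delta_M$ for any quantity that vanishes when first $K\to\infty$ and then $M\to\infty$. The \emph{area} of a tree is the sum of the depths of its nodes.

\begin{lemma}\label{le:airy}
\textup{(a)} For a simple random walk $w_0,\dots,w_\ell$, put $h_i=\min\{w_i-\min_jw_j,\,h\}$. Then
\[
\E\exp\Big\{-\frac1{4K}\sum_{i<\ell}h_i\Big\}\le O(\ell)\exp\{-(\kappa/2-\delta_M)K^{-2/3}\ell\}.
\]
\textup{(b)} The sum of $\ee^{-\area/(2K)}$ over plane trees with $n$ edges and height at most $h$ is at least
\[
\frac{4^n}{2n(h+1)}\exp\{-(\kappa+\delta_M)K^{-2/3}n\}.
\]
\textup{(c)} For $k\ge1$, at least $4^n\ee^{-O(n/k^2)}/(2n(k+1))$ plane trees with $n$ edges have height at most $k$.
\end{lemma}

\begin{proof}
Put $V(j)=\min\{j,h\}$. Consider the kernel $\mathcal T(j,j')=\frac12\ee^{-(V(j)+V(j'))/(8K)}$, for $|j-j'|=1$, either on $\{0,1,\dots\}$ or on $\{0,\dots,h\}$. With $g=f\ee^{-V/(8K)}$, extended by zero,
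\[
\|f\|^2-\langle f,\mathcal Tf\rangle=\frac12\sum_{j\in\mathbb Z}(g_{j+1}-g_j)^2+\sum_j(\ee^{V(j)/(4K)}-1)g_j^2 .
\]
Interpolate $g$ linearly and put $j=K^{1/3}x$. The variational principle shows that $K^{2/3}(1-\|\mathcal T\|)$ converges to the bottom of the Dirichlet spectrum of $-\frac12\frac{d^2}{dx^2}+\frac14\min\{x,M\}$, on $(0,\infty)$ or on $(0,M)$ respectively. As $M\to\infty$, both limits tend to the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dx^2}+\frac x4$ on $(0,\infty)$. This eigenvalue is $2^{-5/3}|a_1|=\kappa/2$.

The expectation in (a) is at most $O(1)\sum_{j,j'\le\ell}\mathcal T^\ell(j,j')\le O(\ell)\|\mathcal T\|^\ell$. For (b), use $\operatorname{tr}\mathcal T^{2n}\ge\|\mathcal T\|^{2n}$ on $\{0,\dots,h\}$. Rotate each closed path so that it starts at a minimum, and lower it so that this minimum is $0$. This map is at most $2n(h+1)$-to-one and does not decrease weights. Its image is the contour of a tree, with weight $4^{-n}\ee^{-\area/(2K)+O(n/K)}$. Part (c) is proved in the same way with $V=0$, for which the norm on $\{0,\dots,k\}$ is $\cos(\pi/(k+2))$.
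\end{proof}

\subsection{A lower bound on the number of games}

\begin{proposition}\label{pr:lower}
We have $\log N_K\ge K^2\log(4K/\ee)-(\kappa+o(1))K^{4/3}$.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and $M\ge1$. We remove random trees from the complete bipartite graph in rounds, and we bound the entropy of the resulting game.

\step{Step 1: the rounds.}
Let $G$ be the remaining graph, let $m$ be its number of edges, and put $d=m/K$. Stop if $d<K^{0.3}$. Otherwise, form $G'$ from $G$ by repeatedly deleting lines of degree less than $d/2$. Then $G'$ has minimum degree at least $d/2$ and average degree at least $d$. Let $\pi$ be the stationary law of the simple random walk on $G'$.

Put $n=\lfloor d^{0.9}\rfloor$, and draw a plane tree with $n$ edges and at most $d^{0.3}$ children per node, as follows. In an \emph{early} round, where $d\ge\varepsilon K$, the tree has height at most $h$ and probability proportional to $\ee^{-\area/(2K)}$. In a \emph{late} round it is uniform among those of height at most $d^{1/3}$. The bound on children excludes $O(n4^n2^{-d^{0.3}})$ trees. This is negligible in Lemma~\ref{le:airy}(b,c), because $nd^{-2/3}=o(d^{0.3})$.

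Label the root according to $\pi$. Label each other node by a uniform $G'$-neighbour of its parent's label, among those not used by its ancestors. Given the earlier labels, each label takes any given value with probability at most $3/d$. Two tree edges therefore carry the same profile with probability $O(d^{-1})$ if they are adjacent, and $O(d^{-2})$ otherwise. So the expected number of repetitions is $O(nd^{-0.7})$.

Remove from $G$ the profiles carried by the tree. If there were repetitions, remove further profiles by a fixed rule, so that exactly $n$ are removed. The successive values of $m$ are then deterministic.

\step{Step 2: the entropy of a label.}
Condition on $G$. Let $x_0,x_1,\dots$ be the labels along a branch, and let $\nu_k$ be the law of $x_k$. Let $q_k\le2k/d$ be the fraction of the neighbours of $x_k$ that lie in $\{x_0,\dots,x_{k-1}\}$. A label at depth $k+1$ has conditional entropy
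\begin{equation}\label{eq:entropy}
\E\log\big((1-q_k)\deg_{G'}x_k\big)\ge\log d-\mathrm{KL}(\nu_k\|\pi)-\E q_k-O(k^2/d^2).
\end{equation}
Indeed, $\E\log\deg_{G'}x_k=\log(2|E(G')|)-\mathrm{Ent}(\nu_k)-\mathrm{KL}(\nu_k\|\pi)$, and $\mathrm{Ent}(\nu_k)\le\log|V(G')|$.

The probability of a self-avoiding path $x_0,\dots,x_k$ is between $1$ and $(1-2k/d)^{-k}$ times its probability under the stationary simple random walk. That walk, run backwards from any endpoint or any last edge, is self-avoiding with probability $1-O(k^2/d)$. Hence
\begin{equation}\label{eq:density}
\|\nu_k/\pi-1\|_\infty=O(k^2/d),
\end{equation}
and each tree edge carries each profile of $G'$ with probability at least $(1-o(1))/m$. Now $\mathrm{KL}(\nu_k\|\pi)\le\|\nu_k/\pi-1\|_\infty\|\nu_k-\pi\|_1$. So \eqref{eq:entropy} is at least $\log d-O(d^{-2/3})$, with an absolute constant in late rounds.

In early rounds we need more. Let $A$ be the $K\times K$ adjacency matrix of $G$, and put
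\[
\Delta:=\log\big(\operatorname{tr}((AA^{\top})^2)/d^4\big).
\]
The constant vectors show that the largest singular value of $A$ is at least $d$, so $\Delta\ge0$. They also show that $\sum_x(\deg_Gx-d)^2\le2Kd^2(\ee^{\Delta/2}-1)$. For small $\Delta$, therefore, only $O(\Delta K)$ lines have degree below $3d/4$, and only these can be missing from $G'$.

Suppose that $\Delta=o(1)$. Then all but $o(K)$ degrees are $(1+o(1))d$, and $A$ is within $o(d)$, in operator norm, of the constant matrix with entries $d/K$. One step of the walk on $G'$ gives a law bounded by $2/d$. So two steps, from any start, give a law within $o(1)$ in total variation of the uniform law on one side.

This has two consequences. First, the two-step kernel contracts total variation on each side by a factor $o(1)$, while avoiding ancestors changes it by $O(k/d)$. So $\|\nu_k-\pi\|_1=o(h^2/d)$, and \eqref{eq:density} gives $\mathrm{KL}(\nu_k\|\pi)=o(K^{-2/3})$. Second, if $k-j\ge3$ is odd, the contribution of $x_j$ to $\E q_k$ is $\E[\deg x_j]/(Kd)+o(1/K)=(1+o(1))/K$. Thus, when $\Delta=o(1)$, the entropy \eqref{eq:entropy} is at least
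\begin{equation}\label{eq:sharp}
\log d-\frac k{2K}-o(K^{-2/3}).
\end{equation}

\step{Step 3: $\Delta$ stays small in early rounds.}
The trace in $\Delta$ counts four-cycles, including degenerate ones. Fix a nondegenerate four-cycle of $G'$. The expected number of tree edges that land on it is at least $(4-o(1))n/m$. The expected number of pairs of such edges is $O(n^2d^{-4}+nd^{0.3}d^{-3})=o(n/m)$. So the round destroys this cycle with probability at least $(4-o(1))n/m$.

This applies to all but a fraction $O(\Delta)+o(1)$ of the cycles, with constants depending on $\varepsilon$. Meanwhile $\log d^4$ falls by $(4+o(1))n/m$. So the expected increment of $\Delta$ is at most $(O(\Delta)+o(1))n/m$. Initially $\Delta=0$, and the sum of $n/m$ over the early rounds is bounded. Gronwall's inequality gives $\E\Delta=o(1)$, uniformly over these rounds.

\step{Step 4: summing up.}
By Lemma~\ref{le:airy} and Steps 2 and 3, the conditional entropy of the labelled tree of a round is at least $n\log(4d)-O(\log K)$ minus an error. The error is $(\kappa+\delta_M+o(1))K^{-2/3}n$ in an early round and $O(d^{-2/3}n)$ in a late one. Summing over the rounds, the sequence of labelled trees has entropy at least
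\[
K^2\log(4K/\ee)-\big(\kappa+\delta_M+O(\varepsilon^{1/3})+o(1)\big)K^{4/3}.
\]
There are $O(K^{1.1})$ rounds, and the expected total number of repetitions is $O(K^{1.3})$.

Delete each tree edge that repeats a profile. This cuts the trees into proper pieces. List the profiles piece by piece in closing order, and then list all other profiles in a fixed order. This defines a game. Once the earlier pieces are removed, each piece with an edge is the down-set generated by its last profile. By Lemma~\ref{le:code}(a), the sequence of trees can be recovered from the game if we record, for each piece, its root label, its last profile and its place of attachment. This costs $O(\log K)$ bits per piece, hence entropy $O(K^{1.3}\log K)$. The entropy of the game is at most $\log N_K$. Let $M\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Typical codes}

In a code, a line \emph{owns} a profile if it labels the parent end of the edge that carries this profile. Let $k_x$ be the number of profiles owned by $x$. A code is determined by its shape and its \emph{arrangement}, which consists of the ownership and of the order in which each line uses its profiles.

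The number of ownerships with given $(k_x)$ is a coefficient of the polynomial $\prod_{r,c}(t_r+t_c)$. Evaluating at $t=k$ bounds it by $\prod_{r,c}(k_r+k_c)/\prod_xk_x^{k_x}$. The average of $k_r+k_c$ is $K$. By Stirling's formula and the strict concavity of the logarithm, the number of arrangements with given $(k_x)$ is at most
\begin{equation}\label{eq:arr}
(K/\ee)^{K^2}\exp\Big\{O(K\log K)-\Omega\Big(K^{-2}\sum_{r,c}(k_r+k_c-K)^2\Big)\Big\}.
\end{equation}
There are only $\ee^{O(K\log K)}$ vectors $(k_x)$.

We compare $\Prob$ with the following experiment $\Q$. Draw the shape by $n_*$ fair coins. Independently, give each profile a uniform owner and a uniform \emph{stamp} in $[0,1]$. At each $\up$, let the current label use its unused profile with the least stamp. The experiment stops and fails as soon as a rule in the definition of a code is broken. Each code is produced with probability $2^{-n_*-K^2}/\prod_xk_x!$.

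\begin{lemma}\label{le:transfer}
If a set of codes has $\Q$-probability at most $\exp\{-K^{1.55}\}$, then its $\Prob$-probability tends to $0$.
\end{lemma}

\begin{proof}
By \eqref{eq:arr} and Proposition~\ref{pr:lower}, w.h.p.\ $\sum_{r,c}(k_r+k_c-K)^2\le K^{3.4}$. The sum of $k_r$ over the rows is the number of letters $\up$ in odd positions. By Hoeffding's inequality, it is within $K^{1.7}$ of $K^2/2$ for all but a fraction $\exp\{-\Omega(K^{1.4})\}$ of the shapes. So this too holds w.h.p.

The two bounds give $\sum_x(k_x-K/2)^2=O(K^{2.4})$. For such codes, $\log\prod_xk_x!=K^2\log(K/2\ee)+O(K^{1.4})$, and hence $\Prob\le\exp\{O(K^{1.4})\}\,\Q$.
\end{proof}

Let $R_i(x)$ be the set of lines $y$ such that $x$ owns $xy$ and has not used it in the first $i$ letters. Put $s_i=i/n_*$.

\begin{lemma}\label{le:typical}
Fix $\theta>0$. The following statements hold w.h.p.

\textup{(a)} All but $\theta K$ lines $x$ are \emph{regular}, meaning that $\big||R_i(x)|-(1-s_i)K/2\big|\le\theta K$ for all $i$.

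\textup{(b)} There is a set $U$ of at most $K^{0.6}$ lines with the following property. If $x,y\notin U$ are distinct lines on the same side and $x$ is regular, then, for all $i$,
\[
|\{x'\in R_i(x):y\in R_i(x')\}|\ge\big((1-s_i)^2/4-O(\theta)\big)K .
\]

\textup{(c)} In any prescribed family of $\ee^{O(K\log K)}$ sets of profiles, each set $S$ contains $|S|/2\pm\theta K^2$ terminal profiles.
\end{lemma}

\begin{proof}
We work under $\Q$, discard events of probability $\exp\{-\Omega(K^{1.6})\}$, and apply Lemma~\ref{le:transfer}.

(a) Among the first $i$ letters, let $j_x(i)$ and $v_x(i)$ count the letters $\up$ from and into nodes labelled $x$. The number of letters $\dn$ from such nodes is $v_x(i)+O(1)$. Each letter is $\up$ or $\dn$ with equal probability. Azuma's inequality, with a union bound over $i$ and over $2^{2K}$ choices of signs, gives $\sum_x|j_x(i)-v_x(i)|=o(K^2)$.

The list of each row is an initial part of a uniform permutation of the columns, and these permutations can be taken independent. Fix numbers $(j_r)$ and a set $C$ of columns. By Hoeffding's inequality for sampling without replacement, the total number of elements of $C$ among the first $j_r$ entries of the permutations is $|C|K^{-1}\sum_rj_r+o(K^2)$. The failure probability can be taken to be $\exp\{-K^{1.9}\}$, so this holds for all $(j_r)$ and $C$ together. The same holds with rows and columns exchanged.

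Among the first $i$ letters, there are $s_iK^2/2+o(K^2)$ letters $\up$ in positions of each parity. Hence $\sum_x|v_x(i)-s_iK/2|=o(K^2)$, and the same is true of $j_x(i)$. Now use a finite grid of times, the monotonicity of $j_x$, and the identity $|R_i(x)|=j_x(n_*)-j_x(i)$.

(b) Call two lines on the same side a \emph{good pair} if, for both orderings $(x,y)$ and all $s\in[0,1]$, the following two counts hold up to $\theta K$. The line $x$ owns $(1-s)K/2$ profiles with stamp above $s$. There are $(1-s)^2K/4$ lines $x'$ such that $x$ owns $xx'$, $x'$ owns $x'y$, and both stamps exceed $s$.

A pair is bad with probability $\ee^{-\Omega(K)}$, independently for disjoint pairs on one side. We may thus assume that a maximal family of disjoint bad pairs covers at most $K^{0.6}$ lines. Let $U$ be this set of lines. For a regular line $x'\notin U$, the first count shows that all its profiles with stamp above $s_i+5\theta$ are unused after $i$ letters. The second count then gives the claim.

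(c) Whenever a profile of $S$ is used, the next letter is $\dn$ with probability $1/2$. Apply Azuma's inequality and a union bound.
\end{proof}

\subsection{The beginning of the code}

An \emph{ideal word} has independent letters. Each is $\dn$ with probability $1/2$, and $\up a$ with probability $1/(2K)$ for each $a\in[K]$. The parity of its position determines whether $\up a$ refers to a row or to a column. Position $i$ is said to have \emph{time} $i/(4K)$, so that each line appears at rate $1$.

Fix $T>0$, and form a directed graph on the first $4TK$ positions of a word. Join each position to the next one, and join each $\up$ to the next $\up$ with the same label. All degrees are at most $4$. Mark each position by its arrow, its parity, and the cell containing its time in a fixed finite partition of $[0,T]$ into intervals. A \emph{local statistic} is $1/K$ times the number of positions whose marked ball of a given radius has a given isomorphism type, as in \citet{BS}.

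In the ideal word, exploring a ball reveals boundedly many letters and occurrences of labels. The mean of a local statistic therefore converges to its value in the following \emph{limit object}. Around a position lies a two-sided sequence of fair arrows, all with the same time. For each $\up$, the other occurrences of its label have the times of an independent Poisson process of rate $1$. Each occurrence lies in its own independent sequence of arrows, and so on. Changing one letter changes a local statistic by $O(1/K)$. By McDiarmid's inequality, any fixed deviation from the limit has probability $\ee^{-\Omega(K)}$.

\begin{proposition}\label{pr:local}
Under $\Prob$, w.h.p.\ the first $4TK$ letters lie in $\tau_1$. Each of their local statistics converges in probability to the same limit as for the ideal word.
\end{proposition}

\begin{proof}
\step{Step 1: the subtrees of the root are large.}
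Apply Lemma~\ref{le:typical}(c) to all unions of rows. It shows that w.h.p.\ all but $o(K)$ rows contain at least $K/3$ terminal profiles. By Lemma~\ref{le:switch} and Markov's inequality, with probability $1-O(1/J)-o(1)$ a uniform row $r$ has $Z(r,c)<J$ for at least $K/4$ columns $c$. For each of these columns, $b_c$ is below the $J$-th best profile of $r$.

By symmetry and Remark~\ref{re:exch}, any given $J$ subtrees of the root of $\tau_1$ carry at least $K/4$ profiles with probability $1-O(1/J)-o(1)$. Combine $\lceil8T\rceil$ such collections. It follows that for every $\gamma>0$ there is $J$ such that, for large $K$, the first $J$ subtrees occupy at least $4TK$ letters with probability at least $1-\gamma$. This proves the first assertion.

\step{Step 2: few windows are atypical.}
Fix a local statistic and a tolerance. A \emph{window} is a stretch of $4TK$ letters that follows an even number of letters. Call it \emph{bad} if its statistic differs from the limit by more than the tolerance. An ideal window is bad with probability at most $\ee^{-\lambda K}$, for some $\lambda>0$.

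Fix a small $\varepsilon$ and a sequence of $\varepsilon K^2$ letters. Under $\Q$, consider the event that we produce a code that begins with these letters and satisfies Lemma~\ref{le:typical}(a) with $\theta=\varepsilon^2$. Each $\up a$ costs a factor $1/2$ for the shape, a factor $1/2$ for the ownership, and a factor $1/|R_i(x)|$ for the choice. In the ideal word it costs $1/(2K)$.

For regular $x$, the ratio of these costs is $K/(2|R_i(x)|)\le1/(1-\varepsilon)$. An irregular line that is used $j$ times contributes in all at most $(K/2)^j/j!\le\ee^{K/2}$. So the event has $\Q$-probability at most $\ee^{3\varepsilon^2K^2}$ times the ideal probability of the sequence.

An ideal word of this length contains $5\varepsilon^2K/\lambda$ disjoint bad windows with probability at most $\exp\{-5\varepsilon^2K^2+O(K\log K)\}$. By Lemmas~\ref{le:transfer} and~\ref{le:typical}, w.h.p.\ the first $\varepsilon K^2$ letters of the code contain fewer disjoint bad windows than this.

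\step{Step 3: exchangeability.}
Consider the first $g=\lfloor\gamma\varepsilon K/(2J)\rfloor$ groups of $J$ consecutive subtrees of the root. Each subtree occupies at most $2K$ letters in expectation. So, with probability at least $1-\gamma$, all these groups lie within the first $\varepsilon K^2$ letters.

Every group has the same probability $p$ of occupying at least $4TK$ letters and beginning with a bad window. Step 2 gives $pg\le5\varepsilon^2K/\lambda+(\gamma+o(1))g$, so $\limsup p\le\gamma+10J\varepsilon/(\lambda\gamma)$. The first window of the code is bad with probability at most $p+\gamma$. Let $\varepsilon\to0$ and then $\gamma\to0$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:count}]
By Proposition~\ref{pr:lower}, only the upper bound remains. Fix $M\ge1$ and a small $\varepsilon>0$. Then take $\theta\le\varepsilon^2$ sufficiently small in terms of $\varepsilon$.

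Let $w_i$ be the number of letters $\up$ minus the number of letters $\dn$ among the first $i$. Cut the word into blocks of length $\ell=\lfloor K^{0.7}\rfloor$. In each complete block, define $h_i$ from the minimum of $w$ over that block, as in Lemma~\ref{le:airy}(a). Put $h_i=0$ elsewhere.

If letter $i+1$ is an $\up$ from a node labelled $x$, let $q_i$ be the fraction of $R_i(x)$ that consists of labels of ancestors of that node. Otherwise put $q_i=0$. We claim that w.h.p.
\begin{equation}\label{eq:hazard}
\sum_iq_i\ge\frac1{4K}\sum_ih_i-O(\varepsilon M)K^{4/3}.
\end{equation}

This suffices. Under $\Q$, given the shape and the ownership, each $\up$ picks uniformly from $R_i(x)$, and so it causes failure with probability at least $q_i$. Hence the probability of succeeding with $\sum_iq_i\ge a$ is at most $\ee^{-a}$. Sum over ownerships using \eqref{eq:arr}, and over shapes using Lemma~\ref{le:airy}(a) in each of the $O(K^{1.3})$ blocks. This gives
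\[
\log N_K\le K^2\log(4K/\ee)-\big(\kappa-\delta_M-O(\varepsilon M)-o(1)\big)K^{4/3}.
\]
Then let $\varepsilon\to0$ and $M\to\infty$.

To prove \eqref{eq:hazard}, call $i$ \emph{active} if it satisfies three conditions. Letter $i+1$ opens one of the first $1/\varepsilon$ children of a non-root node $v$. No tree ends in the block of $i$. Finally, $s_i\le1-3\varepsilon$. For active $i$, let $\mathcal A_i$ be the set of labels of the ancestors of $v$ at odd distance less than $h_i$.

Outside a fraction $\exp\{-\Omega(K^{1.9})\}$ of the shapes, two properties hold. The absolute displacements of $w$ over the blocks sum to $o(K^2)$, by Hoeffding's inequality. At most $\varepsilon K^2$ nodes have $1/\varepsilon$ or more elder siblings, because under fair coins the numbers of children are independent geometric variables. By Lemma~\ref{le:transfer}, both properties hold w.h.p.

In a block with displacement $D$, we have $\sum h_i(w_{i+1}-w_i)=O(h|D|+\ell)$. So the steps $\up$ account for half of $\sum_ih_i$, up to $o(K^{7/3})$. At most $2K$ blocks contain the end of a tree. It follows that
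\begin{equation}\label{eq:anc}
\sum_{i\text{ active}}|\mathcal A_i|\ge\frac14\sum_ih_i-O(\varepsilon M)K^{7/3}.
\end{equation}
A node that contributes to $\mathcal A_i$ lies above the minimum of the block of $i$. It is therefore opened or closed in that block, and so it contributes for at most $2\ell$ values of $i$. Each line labels at most $K+1$ nodes. Hence the set $U$ of Lemma~\ref{le:typical}(b) contributes $O(K^{0.6}\cdot K\cdot\ell)=o(K^{7/3})$ to the left side of \eqref{eq:anc}.

For a non-root node $v$ with label $x_v$, write $R$ for the sets $R_i$ just before $v$ is opened, and put
\[
\xi_v:=\sum_{i}\frac{|\mathcal A_i\cap R(x_v)|}{\max\{|R(x_v)|,\varepsilon K\}},
\]
where $i$ runs over the active steps from $v$. While $v$ is open, $R(x_v)$ loses only labels of children of $v$. So $\sum_iq_i\ge\sum_v\xi_v$ in every code.

Under $\Q$, given the shape, the ownership and the earlier labels, the sets $\mathcal A_i$ in $\xi_v$ are known. The label $x_v$ is uniform on $R(x)$, where $x$ is the label of the parent of $v$. Also $0\le\xi_v\le h/(\varepsilon^2K)$. By Azuma's inequality and Lemma~\ref{le:transfer}, w.h.p.\ $\sum_v\xi_v$ is within $o(K^{4/3})$ of the sum of its conditional means.

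Suppose that $x\notin U$ is regular, and let $s\le1-3\varepsilon$ be the value of $s_i$ just before $v$ is opened. By Lemma~\ref{le:typical}(a,b), each $y\in\mathcal A_i\setminus(U\cup\{x\})$ contributes to the conditional mean at least
\[
\frac{((1-s)^2/4-O(\theta))K}{((1-s)/2+\theta)^2K^2}\ge\frac{1-\varepsilon}K .
\]
At most $2\theta K^2$ nodes have a parent whose label is irregular or in $U$. They contribute $O(\theta M/\varepsilon)K^{7/3}$ to \eqref{eq:anc}. Thus \eqref{eq:anc} implies \eqref{eq:hazard}.
\end{proof}

We turn to the basins. Let $t_c$ be the time at which $b_c$ is closed. For an equilibrium $\eta=b_c$, write $t(\eta)=t_c$. We first describe the basins in terms of these times.

\begin{lemma}\label{le:time}
The laws $\mu_\varepsilon$ are well defined and satisfy \eqref{eq:kepler}. For every bounded continuous $f$,
\[
\frac1K\sum_\eta f(t(\eta),B(\eta))\toP\int_0^\infty\frac{\ee^{-2t}}2\int f(t,\cdot)\,d\mu_{(1-\ee^{-2t})/4}\,dt .
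\]
\end{lemma}

\begin{proof}
By Remark~\ref{re:read}, the best response to a line can be read from a bounded ball around its fresh node. The exceptions are the lines that do not appear before time $T$, and those whose fresh node is a leaf with a parent opened more than $\rho$ letters earlier. By Proposition~\ref{pr:local}, these form an arbitrarily small fraction of the lines when $T$ and $\rho$ are large. Deleting their arrows affects at most as many basins. Without them, the event that a basin has given finite sizes is approximated by events that depend on bounded balls, because the number of occurrences of a label before $T$ is tight. So it is enough to compute in the limit object.

Put $u=\ee^{-t}$. A node at time $t$ is fresh with probability $u$. An equilibrium is a pattern $\up\up\dn$ whose two nodes are fresh. Equilibria thus occur at rate $4K\cdot\frac18u^2=Ku^2/2$, and the parent is a row in half of the cases.

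Explore a basin backwards along the arrows. The arrows into a line come from the fresh nodes that point to some node with this label. The nodes that point to a node $v$ are its parent, when $v$ is a first child, and those children of $v$ that are leaves. In a sequence of fair arrows, $v$ is a first child with probability $1/2$. Independently, its number of children has generating function $1/(2-z)$, and each child is a leaf with probability $1/2$. If $v$ is known to have a child, the same description applies to its later children.

We use generating functions with weight $z_\rr$ for each row and $z_\cc$ for each column, and we give weight zero to infinite sets. Consider a fresh node at time $t$, on side $a$, and let $b$ be the other side. Let $Y_a(u)$ be the generating function of its line together with all lines attracted through later nodes with the same label. For a fresh node with a first child, let $X_a(u)$ also include the lines attracted through its parent and through its later children.

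The contribution of the parent and the children of a node is then
\[
\Gamma_a=\Big(1-\frac u2+\frac u2X_b\Big)\cdot\frac1{2-(1-\frac u2+\frac u2Y_b)}=\frac{2-u+uX_b}{2+u-uY_b}.
\]
Later occurrences of a label have intensity $dv/v$ on $(0,u)$. Therefore
\[
X_a=Y_a\Gamma_a,\qquad Y_a(u)=z_a\exp\int_0^u(\Gamma_a(v)-1)\frac{dv}v ,
\]
which is \eqref{eq:system}.

Given $Y\in[0,1]^2$, the equations for $X$ are linear and contract by a factor at most $1/2$. They define $X$ as a smooth function of $(u,Y)$. Moreover,
\[
\frac{X_a-Y_a}u=\frac{Y_a(X_b+Y_b-2)}{2+u-uY_b}
\]
is smooth, also at $u=0$. So the solution is unique. For $z_\rr=z_\cc=1$ it is identically $1$, so basins are almost surely finite. The basin of an equilibrium has generating function $X_aY_b$, where $a$ is the side of the parent. Averaging over $a$ gives $\mu_\varepsilon$.

When $z_\rr=z_\cc$, the system reduces to
\[
X=\frac{(2-u)Y}{2+u-2uY},\qquad(2+u-2uY)\frac{dY}{du}=2Y(Y-1).
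\]
With $Y=\cos^2(\vartheta/2)$, the second equation becomes $(2-u\cos\vartheta)\,d\vartheta/du=\sin\vartheta$. So $\vartheta-\frac u2\sin\vartheta$ is constant, and $XY$ is given by \eqref{eq:kepler}.
\end{proof}

The times depend on the construction. The next lemma shows that asymptotically they are determined by the partial order alone.

\begin{lemma}\label{le:intrinsic}
For every $\delta>0$, w.h.p.\ all but $\delta K$ columns $c$ satisfy $\big||H_c|/K-(2t_c+1)\big|\le\delta$.
\end{lemma}

\begin{proof}
Let $F_t$ be the set of profiles closed by time $t$. This is a down-set. By Proposition~\ref{pr:local}, w.h.p.\ $|F_t|=(2t+o(1))K$, and only $o(K)$ nodes are open at time $t$. Also, the empirical law of the times $t_c$ converges to the exponential law with mean $1$.

\step{Step 1: a lower bound.}
Fix $t$. We count the profiles closed after $t$ that have boundedly many profiles below them outside $F_t$. Consider an edge from $v$ to its child $v'$. The profiles below it are generated by the edges to the children of $v'$, the edges to the elder siblings of $v'$, and the edges at earlier nodes labelled like $v$ or $v'$.

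Run this recursion in the limit object, ignoring occurrences before $t$. At time $t+s$, let $\alpha(s)$ be the probability that the earlier occurrences of a label generate a finite set. Let $\beta(s)$ be the probability that these occurrences, together with the edges to the children of the current node, do so. The number of elder siblings has the same law as the number of children. Hence an edge generates a finite set with probability $\beta^2$, and
\[
\beta=\frac{\alpha}{2-\beta},\qquad\alpha(0)=1,\qquad\alpha'=-\alpha\Big(1-\frac\beta{2-\beta}\Big).
\]
Substituting $\alpha=\beta(2-\beta)$ gives $\beta'=-\beta$ wherever $\beta<1$. Thus $\beta(s)\ge\ee^{-s}$. Edges are closed at rate $2K$, and $2\int_0^\infty\beta^2\ge1$.

In the code, an occurrence before $t$ matters only if its node is still open at $t$. There are $o(K)$ such labels. Each affects boundedly many explorations of bounded radius, since these must contain its first occurrence after $t$. Hence, for every $\gamma>0$, there are $J$ and $T_0$, not depending on $t$, such that w.h.p.\ at least $(1-\gamma)K$ profiles in $F_{t+T_0}\setminus F_t$ have at most $J$ profiles below them outside $F_t$.

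Each of these profiles belongs to $H_c$ for all but $J$ of the columns with $t_c>t$. For all such columns, $F_t\subseteq H_c$. Apply this at the multiples of $\gamma$. For fixed $T>T_0$, w.h.p.\ all but $o(K)$ columns satisfy
\begin{equation}\label{eq:Hlower}
|H_c\cap F_T|/K\ge L_c:=(2t_c+1-4\gamma)\mathbf 1\{t_c\le T-T_0\}.
\end{equation}
The average of $L_c$ converges to a limit, and this limit tends to $3-4\gamma$ as $T\to\infty$.

\step{Step 2: a matching bound on the mean.}
Let $Z_T(r,c)$ be the number of profiles of row $r$ in $H_c\cap F_T$. These numbers are determined by the first $4TK$ letters, for which there are $\ee^{O(K\log K)}$ possibilities. So Lemma~\ref{le:typical}(c) applies to the sets $\{Z_T\ge j\}$, and asymptotically half of each set is terminal. By Lemma~\ref{le:switch}, for each fixed $j$,
\[
\E\Big[K^{-2}\sum_{r,c}\big(1+\min\{Z_T(r,c),j\}\big)\Big]\le4+o(1).
\]
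The truncation loses at most $1/K$ times the number of profiles of $F_T$ that lie in rows with more than $j$ of them. By Proposition~\ref{pr:local}, this is small for large $j$. Hence the expected average of $|H_c\cap F_T|/K$ over the columns is at most $3+o(1)$.

The same bound holds with $2T$ in place of $T$. Compare these bounds with \eqref{eq:Hlower}, taking $\gamma$ small and then $T$ large. With probability arbitrarily close to $1$, for all but an arbitrarily small fraction of the columns, both $|H_c\cap F_T|/K$ and $|H_c\cap F_{2T}|/K$ are arbitrarily close to $2t_c+1$.

\step{Step 3: late profiles are negligible.}
All but $(2\ee^{-T}+o(1))K$ lines contain a profile of $F_{2T}\setminus F_T$. Fix $\varepsilon>0$. For the columns $c$ of Step 2, we may therefore arrange that all but $\varepsilon K$ lines contain a profile of $F_{2T}\setminus H_c$. Every profile of $H_c\setminus F_{2T}$ has both its lines among the remaining $\varepsilon K$.

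If there are at least $\delta K$ such profiles, the first $\delta K$ of them form a set $D$, spanned by $\varepsilon K$ lines, such that $F_{2T}\cup D$ is a down-set. It remains to show that w.h.p.\ no such set exists, provided $\varepsilon$ is small in terms of $\delta$ alone.

Write $F=F_{2T}$. We may assume that time $2T$ falls within $\tau_1$, and that $o(K)$ nodes are then open. The set $F$ is generated by initial segments of the lines that label the open nodes, and these segments have total length $O(K)$. So $F$ has a description chosen from a set of size $\ee^{o(K)}$.

Given a game with such a set $D$, form new games as follows. List $F$ first, in the same order. Follow it by any game on the complement of $F$ that agrees with the original one outside $D$. A profile can be inserted in any position of either of its lines. Only $O(1)$ lines have fewer than $K/2$ profiles outside $F\cup D$. So we obtain at least $(K/2)^{\delta K-O(1)}$ new games.

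Conversely, the original game is determined by a new game, the description of $F$, and the game on $D$. Encode the last of these as in Lemma~\ref{le:code}(b), using only its $\varepsilon K$ lines. This leaves at most $\binom{2K}{\varepsilon K}2^{2\delta K+\varepsilon K}(\varepsilon K)^{\delta K}$ possibilities for it. The probability in question is therefore at most
\[
\ee^{o(K)}\binom{2K}{\varepsilon K}2^{\varepsilon K}(8\varepsilon)^{\delta K},
\]
which tends to $0$ when $\varepsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:basins} and~\ref{th:potential}]
An equilibrium $\eta=b_c$ has $\overline\Psi(\eta)=1+|H_c|$. By Lemma~\ref{le:intrinsic}, w.h.p.\ all but $o(K)$ equilibria satisfy $\overline\Psi(\eta)/K=2t(\eta)+1+o(1)$. By Lemma~\ref{le:time}, the number of equilibria with time at most $t$, divided by $K$, converges to $(1-\ee^{-2t})/4$. This function is continuous and strictly increasing.

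It follows that $\Lambda(\eta)/K=(1-\ee^{-2t(\eta)})/4+o(1)$ for all but $o(K)$ equilibria. The change of variable $\varepsilon=(1-\ee^{-2t})/4$ in Lemma~\ref{le:time} gives Theorem~\ref{th:basins}. Theorem~\ref{th:potential} follows because $\overline\Psi(\eta_j)$ is monotone in $j$ and $2t+1=1-\log(1-4\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rank}]
In the exploration of Lemma~\ref{le:time}, give weight $\zeta^k$ to a line that is $k$ arrows away from the starting line, where $\zeta\in[0,1]$. Let $x(u)$ and $y(u)$ be the expected total weights of the sets described by $X$ and $Y$. On average, a node is pointed to by $u/2$ fresh parents and $u/2$ fresh leaves. Hence
\[
x=y+\frac{\zeta u}2(x+y),\qquad y'=\frac\zeta2(x+y),\qquad y(0)=1 .
\]
So $y=(1-\zeta u/2)^{-2}$ and $x+y=16/(2-\zeta u)^3$. By symmetry, half of this weight is on columns. Taking $\zeta=1$ gives the mean $\varphi(\varepsilon)$, and integration gives $\int_0^\varepsilon\varphi=\Phi(\varepsilon)$.

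Theorem~\ref{th:basins}, applied to truncations of $B_\cc$, gives the asymptotic lower bound $\Phi(\varepsilon)$ for $K^{-1}\sum_{j\le\varepsilon K}B_\cc(\eta_j)$. It gives the lower bound $\Phi(1/4)-\Phi(\varepsilon)$ for the sum over $j>\varepsilon K$. The two sums add up to $1=\Phi(1/4)$, so both bounds are limits. Since $\Lambda/K\le1$, the expected rank divided by $K$ converges to
\[
\int_0^{1/4}(1-\Phi(\varepsilon))\,d\varepsilon=\int_0^1\frac{u^3}{2(2-u)^2}\,du=\frac{17}4-6\log2 .
\]

The proof of Lemma~\ref{le:time} applies equally to the numbers of columns at each distance from the two lines of an equilibrium. By the same conservation of mass, the distance $k$ of a uniform column has limiting generating function
\[
\int_0^1\frac{8}{(2-\zeta u)^3}\,\frac u2\,du=\frac1{(2-\zeta)^2}=\sum_{k\ge0}(k+1)2^{-k-2}\zeta^k .
\]
From a column at distance $k$, the first time $t\ge1$ at which the BRD is at an equilibrium is $k+1$.
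\end{proof}

\section{List of symbols}

\noindent
\begin{tabular}{p{.15\textwidth}p{.78\textwidth}}
$b_c$, $t_c$ & best profile of column $c$, and the time at which it is closed\\
$B(\eta)$ & numbers of rows and columns attracted by $\eta$\\
$F_t$ & profiles closed by time $t$\\
$H_c$ & largest down-set that avoids column $c$\\
$N_K$, $W_K$ & number of games, number of equilibria\\
$n_*$ & length $2K^2+2K$ of the word\\
$\Prob$, $\Q$ & uniform law, comparison experiment\\
$R_i(x)$ & other lines of the profiles owned by $x$ and unused after $i$ letters\\
$X_a$, $Y_a$ & generating functions, defined in \eqref{eq:system}\\
$Z(r,c)$ & number of profiles of row $r$ in $H_c$\\
$\kappa$ & $2^{-2/3}|a_1|$\\
$\Lambda$, $\overline\Psi$ & rank, upper potential\\
$\mu_\varepsilon$ & limit law of the basins at rank $\varepsilon K$\\
$\varphi$, $\Phi$ & limit density and distribution function of the selected rank over $K$
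\end{tabular}

\begin{thebibliography}{99}
\bibitem[Abbes and Mairesse(2015)]{AM} Abbes, S. and Mairesse, J. (2015). Uniform and Bernoulli measures on the boundary of trace monoids. \emph{J. Combin. Theory Ser. A}, 135:201--236.
\bibitem[Alon et~al.(2002)]{AHL} Alon, N., Hoory, S., and Linial, N. (2002). The Moore bound for irregular graphs. \emph{Graphs Combin.}, 18:53--57.
\bibitem[Ashkenazi-Golan et~al.(2025)]{AMP} Ashkenazi-Golan, G., Mergoni Cecchelli, D., and Plumb, E. (2025). Simultaneous best-response dynamics in random potential games. arXiv:2505.10378.
\bibitem[Benjamini and Schramm(2001)]{BS} Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. \emph{Electron. J. Probab.}, 6, no.~23.
\bibitem[Cartier and Foata(1969)]{CF} Cartier, P. and Foata, D. (1969). \emph{Probl\`emes combinatoires de commutation et r\'earrangements}. Lecture Notes in Math.\ 85, Springer.
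\bibitem[Chung et~al.(1989)]{CGW} Chung, F. R. K., Graham, R. L., and Wilson, R. M. (1989). Quasi-random graphs. \emph{Combinatorica}, 9:345--362.
\bibitem[Collevecchio et~al.(2024)]{CMQS} Collevecchio, A., Mimun, H. A., Quattropani, M., and Scarsini, M. (2024). Basins of attraction in two-player random ordinal potential games. arXiv:2407.05460.
\bibitem[Durand and Gaujal(2016)]{DG} Durand, S. and Gaujal, B. (2016). Complexity and optimality of the best response algorithm in random potential games. In \emph{Algorithmic Game Theory (SAGT 2016)}, Springer.
\bibitem[Ferrari and Spohn(2005)]{FS} Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.}, 33:1302--1325.
\bibitem[Godsil(1981)]{God} Godsil, C. D. (1981). Matchings and walks in graphs. \emph{J. Graph Theory}, 5:285--297.
\bibitem[Johnston et~al.(2023)]{JSST23} Johnston, T., Savery, M., Scott, A., and Tarbush, B. (2023). Game connectivity and adaptive dynamics. arXiv:2309.10609.
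\bibitem[Johnston et~al.(2026)]{JSST26} Johnston, T., Savery, M., Scott, A., and Tarbush, B. (2026). Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965.
\bibitem[Kahale and Schulman(1996)]{KS} Kahale, N. and Schulman, L. J. (1996). Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph. \emph{Combinatorica}, 16:383--397.
\bibitem[Karelas et~al.(2026)]{KLZ} Karelas, G. N., Lugosi, G., and Zhang, R.-R. (2026). Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153.
\bibitem[Mimun et~al.(2024)]{MQS} Mimun, H. A., Quattropani, M., and Scarsini, M. (2024). Best-response dynamics in two-person random games with correlated payoffs. \emph{Games Econom. Behav.}, 145:239--262.
\bibitem[Monderer and Shapley(1996)]{MS} Monderer, D. and Shapley, L. S. (1996). Potential games. \emph{Games Econom. Behav.}, 14:124--143.
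\bibitem[Stanley(1973)]{Sta} Stanley, R. P. (1973). Acyclic orientations of graphs. \emph{Discrete Math.}, 5:171--178.
\bibitem[van Aardenne-Ehrenfest and de~Bruijn(1951)]{AB} van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. \emph{Simon Stevin}, 28:203--217.
\bibitem[Viennot(1986)]{Vie} Viennot, G. X. (1986). Heaps of pieces, I: basic definitions and combinatorial lemmas. In \emph{Combinatoire \'enum\'erative}, Lecture Notes in Math.\ 1234, Springer, 321--350.
\bibitem[Voorneveld and Norde(1997)]{VN} Voorneveld, M. and Norde, H. (1997). A characterization of ordinal potential games. \emph{Games Econom. Behav.}, 19:235--242.
\end{thebibliography}

\end{document}
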